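# History Hardly Matters: Downlink Compression Through Gradual Thinning in the Absence of Worker Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

Compression is the standard remedy for the communication cost of federated learning (FL). Recent methods avoid error feedback at the workers, because a worker that is rarely selected cannot maintain state. Yet they still require every worker to maintain the model. A worker that arrives without memory must download either the dense model or all the compressed updates that it missed.

We show that almost all of this history can be discarded. For any smooth nonconvex objective, a randomized tournament keeps the model equal to its initialization plus a weighted sum of a few past updates, and it preserves the convergence rate of SGD. Let $N=L\Delta/\epsilon^2$, and let the updates have variance $\sigma^2\ge\epsilon^2$. Then $O(\sigma^2\epsilon^{-2}\log^2N)$ stored updates suffice, out of the $\Theta(\sigma^2\epsilon^{-2}N)$ that are generated. We prove a matching lower bound, including the squared logarithm.

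Consequently, any $b$-bit code that conveys gradients to accuracy $\epsilon$ can convey every model of a convergent training run in $O(b\log^2N)$ bits, whatever the dimension. For magnitude-aware sparsification of gradients with $\ell_1$ norm at most $G$, a second method keeps the model within $s$ entries of its initialization and attains the exactly optimal error $G^2/(s+1)$.

## 1 Introduction

Large models are commonly trained by many workers under the coordination of a parameter server. Each round has an uplink, on which the workers report gradients, and a downlink, on which they learn the new model. In FL both links are slow, and a given worker takes part in few rounds (McMahan et al., 2017).

The uplink can be compressed by quantization (Alistarh et al., 2017), by taking signs (Bernstein et al., 2018), or by sparsification (Wangni et al., 2018). The downlink is usually compressed by broadcasting a compressed update, which every worker adds to its own copy of the model.

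Jin et al. (2023) argued that methods relying on worker-side error feedback or momentum are unsuitable for FL, since absent workers cannot keep these variables current. They proposed the ternary compressor *sparsign*, which needs no such variables. Its number of nonzero entries depends on the $\ell_1$ norm of the gradient rather than on the dimension $d$.

Their objection, however, applies equally to the model. Both of their algorithms send every update to all the workers, selected or not. A worker that first appears in round $t$ needs the sum of $t$ sparse updates, and this sum may be dense. The saving from compression then disappears as training proceeds.

In this work, we ask whether compressible gradients are enough to train with workers that remember nothing. We show that they are. The server continually moves weight between past updates so that most weights reach zero, and it does so slowly enough for gradient descent to absorb the disturbance. Let $L$ be the smoothness constant, $\Delta$ the initial optimality gap, $\epsilon$ the target gradient norm, and $N=L\Delta/\epsilon^2$. Our contributions are the following.

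1. We reduce downlink compression for memoryless workers to gradient compression. Storing an $O(N^{-1}\log^2N)$ fraction of the updates preserves the rate of SGD. The reduction covers unbiased and biased compressors, and it needs neither convexity nor bounded gradients (Theorems 1 and 2).
2. We prove that the optimal number of stored updates is $\Theta(\sigma^2\epsilon^{-2}\log^2N)$ for $\sigma\ge\epsilon$. The lower bound holds for convex objectives, even when the updates and their weights are selected in hindsight (Theorem 3). One logarithmic factor is necessary for every encoding of the model (Theorem 4).
3. For *sparsign*, we give a method whose models are themselves sparse, and we determine the best achievable error with its exact constant. The same result holds for low-rank models (Theorem 5).

## 2 Related Works

**Gradient Compression:** Unbiased compressors increase the variance of SGD (Alistarh et al., 2017; Wangni et al., 2018). Biased ones are handled by error feedback (Karimireddy et al., 2019) or by bounding the bias (Ajalloeian & Stich, 2020). Sign-based methods for heterogeneous data have been developed by Jin et al. (2023) and, more recently, by Jiang et al. (2026). We use the compressor as a black box.

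**Bidirectional Compression:** EF21-P and MARINA-P (Gruntkowska et al., 2023; 2024) compress the downlink relative to a model estimate stored at each worker. Tyurin (2025) proved dimension-dependent lower bounds for downlinks that use random sparsification. Our bounds depend on the cost of encoding a gradient, which may be far below $d$.

**Workers Without a Current Model:** Sattler et al. (2019) and Philippenko & Dieuleveut (2020) let returning workers download what they missed, at a cost that grows with the length of the absence. DoCoFL (Dorfman et al., 2023) is the closest work in purpose. It has workers fetch a compressed anchor of the whole model in advance, followed by a correction. Khaled & Richtárik (2019) compress the iterate itself and obtain convergence to a neighborhood. To our knowledge, no earlier method bounds the length of the whole model by a polylogarithmic multiple of the length of a gradient for general smooth objectives.

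**Thinning and Learning on a Budget:** Approximating a sum by a few of its terms is Maurey's empirical method (Pisier, 1981), and our tournament is a form of merge-and-reduce (Chazelle & Matoušek, 1996). Budgeted kernel methods also delete past terms (Dekel et al., 2008), and Wang et al. (2012) analyze deletion as a gradient error. Our addition is to spread each merge over a time proportional to its weight, and to bound the resulting error when later gradients depend on the merges. The shrinking step in Section 6 is that of Misra & Gries (1982). Its matrix form follows Frequent Directions (Liberty, 2013), and it is related to truncated gradient (Langford et al., 2009).

## 3 Problem Setup

A server and $M$ workers seek an approximate stationary point of
$$F(w)=\frac1M\sum_{m=1}^Mf_m(w),\qquad w\in\mathbb R^d .$$
We write $\|\cdot\|$ for the Euclidean norm and call $w$ *$\epsilon$-stationary* if $\|\nabla F(w)\|\le\epsilon$.

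The workers are *memoryless*. Each knows its data, the protocol, and the initial model $w^{(0)}$, which may be a seeded initialization or a preinstalled checkpoint. It retains nothing between rounds.

In round $t$, the server broadcasts a description of $w^{(t)}$ to the selected workers. From their replies it forms an *update* $\tilde g^{(t)}\in\mathbb R^d$. The update is represented by a bit string, such as the list of compressed replies, that can be decoded without knowing $w^{(t)}$. The downlink cost is the length of the broadcast.

A *replay method with budget $s$* is one in which every model, including the output, equals $w^{(0)}$ plus a linear combination of at most $s$ past updates. It can serve a memoryless worker by retransmitting these updates and their weights. Ordinary SGD with $T$ rounds is a replay method with budget $T$.

## 4 The Convergence of Gradient Descent with a Thinned History

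Every update enters with weight one. The updates then play a knockout tournament in which the loser of each match gradually hands its weight to the winner.

**Definition 1 (The Tournament).** Fix integers $J,p\ge1$, and let $I_{j,k}=\{k2^j,\dots,(k+1)2^j-1\}$ for $k\ge0$. The champion of $I_{0,k}$ is update $k$. For $1\le j\le J$, match $(j,k)$ is played between the champions of $I_{j-1,2k}$ and $I_{j-1,2k+1}$. It starts in round
$$\tau_{j,k}=(k+1)2^j+p(2^{j-1}-1)$$
and is active for $p2^{j-1}$ consecutive rounds. At its start, a fresh fair coin selects the winner, which is the champion of $I_{j,k}$.

> **Algorithm 1: Distributed Learning with a Thinned History**
>
> **Input:** learning rate $\eta$, integers $J$ and $p$.
>
> For $t=0,1,\dots,T-1$:
> 1. The server broadcasts the stored updates and their weights $\lambda_i$.
> 2. The selected workers form $w^{(t)}=w^{(0)}-\eta\sum_{i<t}\lambda_i\tilde g^{(i)}$ and send their compressed gradients.
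> 3. The server forms $\tilde g^{(t)}$ and stores it with weight $\lambda_t=1$.
> 4. In each active match, the server moves weight $1/p$ from the loser to the winner. It deletes all updates of weight zero.
>
> **Output:** a uniformly random one of $w^{(0)},\dots,w^{(T-1)}$.

Define the *thinning error* $e^{(t)}$ by
$$w^{(t+1)}=w^{(t)}-\eta\big(\tilde g^{(t)}+e^{(t)}\big).\tag{1}$$

**Theorem 1.** *Let the updates be arbitrary square-integrable random vectors, which may depend on all earlier updates and coins. Then each of $w^{(0)},\dots,w^{(T)}$ uses at most $T2^{-J}+J(p+1)$ updates, and*
$$\sum_{t<T}\mathbb E\|e^{(t)}\|^2\le\frac{2J}{p}\sum_{t<T}\mathbb E\|\tilde g^{(t)}\|^2 .\tag{2}$$

**Remark 1.** Theorem 1 controls the error of each step. The accumulated error may be large, and the trajectory need not stay close to that of SGD. This is why the matches are slow. An instantaneous match at level $j$ would contribute $p2^{j-1}$ times as much to the left side of (2).

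We now state the assumptions for the convergence analysis. Let $\mathbb E_t$ denote expectation conditioned on everything before round $t$.

**Assumption 1 (Initial Gap).** $F(w^{(0)})-\inf F\le\Delta$.

**Assumption 2 (Smoothness).** $\nabla F$ is $L$-Lipschitz.

**Assumption 3 (Aligned Updates).** The updates are square-integrable. There are constants $A\ge1$ and $\sigma,\beta\ge0$ such that $D_t:=\langle\nabla F(w^{(t)}),\mathbb E_t\tilde g^{(t)}\rangle+\beta^2$ satisfies
$$D_t\ge\|\nabla F(w^{(t)})\|^2,\qquad \mathbb E_t\|\tilde g^{(t)}\|^2\le AD_t+\sigma^2 .$$

**Remark 2.** Assumption 3 covers both common families of compressors. Write $\nabla F$ for $\nabla F(w^{(t)})$.

(a) An unbiased update with variance at most $\omega\|\nabla F\|^2+\sigma^2$ satisfies it with $A=1+\omega$ and $\beta=0$. This variance includes the effects of compression and of sampling heterogeneous workers.

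(b) Suppose that a possibly biased estimate $h$ satisfies $\mathbb E_t\|h-\nabla F\|^2\le(1-\alpha)\|\nabla F\|^2+\delta^2$ with $0<\alpha\le1$. Put $\tilde g^{(t)}=2h/\alpha$. Expanding the square gives
$$\langle\nabla F,\mathbb E_t\tilde g^{(t)}\rangle+\frac{\delta^2}{\alpha}\ge\|\nabla F\|^2+\frac\alpha4\,\mathbb E_t\|\tilde g^{(t)}\|^2 .$$
Hence the assumption holds with $A=4/\alpha$, $\sigma=0$ and $\beta^2=\delta^2/\alpha$.

**Theorem 2.** *Under Assumptions 1–3, if $L\eta+4J/p\le1/(4A)$, then Algorithm 1 satisfies*
$$\frac1T\sum_{t<T}\mathbb E\|\nabla F(w^{(t)})\|^2\le\frac{2\Delta}{\eta T}+2L\eta\sigma^2+\frac{8J\sigma^2}{p}+2\beta^2 .\tag{3}$$
*In particular, let $N=L\Delta/\epsilon^2\ge2$ and $\nu=A+\sigma^2/\epsilon^2$, and choose*
$$\eta=\frac1{8L\nu},\qquad T=\lceil32N\nu\rceil,\qquad J=\lceil\log_2N\rceil,\qquad p=\lceil32J\nu\rceil .$$
*Then the right side of (3) is at most $\epsilon^2+2\beta^2$, and every model uses at most $67\nu\lceil\log_2N\rceil^2$ updates.*

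**Remark 3.** For unbiased updates with variance $\sigma^2\ge\epsilon^2$, the number of rounds is $O(L\Delta\sigma^2/\epsilon^4)$. This is the rate of SGD (Ghadimi & Lan, 2013), and it is optimal in high dimension even without a budget (Arjevani et al., 2023).

The weights depend only on $t$ and the coins, so they need not be sent if the coins are shared. Otherwise each costs $O(\log(N\nu))$ bits, since it is a multiple of $1/p$ and is at most $2^J$. Applying Theorem 2 to Remark 2(b) with $\alpha=1$ and $\delta=\epsilon$ gives the following.

**Corollary 1.** *Let Assumptions 1 and 2 hold with $N\ge2$. Suppose that, at any model $w$, one round yields a $b$-bit string whose decoding $h$ satisfies $\mathbb E\|h-\nabla F(w)\|^2\le\epsilon^2$. Then memoryless workers with shared coins reach $\mathbb E\|\nabla F(\hat w)\|^2\le3\epsilon^2$ in $\lceil128N\rceil$ rounds. Each broadcast consists of the round index and at most $268\,b\lceil\log_2N\rceil^2$ bits.*

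**Remark 4.** The code in Corollary 1 is arbitrary. It need not be sparse, linear or unbiased. The broadcast also contains all the state that the server keeps between rounds. The result improves on sending a dense model when $b\log^2N\ll d$.

## 5 The Optimality of the Budget

The budget in Theorem 2 contains two factors of $\log N$, because each of the $J$ levels consumes storage and also adds error. Both factors are necessary.

**Theorem 3.** *Let $N=L\Delta/\epsilon^2\ge150$. Let the integers $s$, $T$ and $d$ satisfy*
$$1\le s\le\frac{\sigma^2}{72\epsilon^2}\ln^2\frac N{18},\qquad T\ge s,\qquad d\ge80(s+1)\ln\big(TN(s+1)^2\big).$$
*There are a convex $F$ satisfying Assumptions 1 and 2, and an unbiased gradient oracle with variance at most $\sigma^2$, with the following property. For every adaptive randomized choice of $T$ query points, with probability at least $1-e^{-d/80}$, no point equal to $w^{(0)}$ plus a linear combination of at most $s$ responses is $\epsilon$-stationary.*

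Let $s^*$ be the least budget with which a replay method guarantees $\mathbb E\|\nabla F(\hat w)\|^2\le\epsilon^2$ in a number of rounds that does not depend on $d$. The guarantee must hold for all $d$, all $F$ satisfying Assumptions 1 and 2, and all unbiased updates with variance at most $\sigma^2$. Theorem 2, together with Theorem 3 at accuracy $2\epsilon$, determines $s^*$ up to a constant factor.

**Corollary 2.** *If $\sigma\ge\epsilon$ and $N\ge600$, then*
$$\frac{\sigma^2}{288\,\epsilon^2}\ln^2\frac N{72}\;\le\;s^*\;\le\;\frac{134\,\sigma^2}{\epsilon^2}\lceil\log_2N\rceil^2 .$$

**Remark 5.** The hard oracle adds rare large spikes to individual coordinates. A short combination can locate the minimizer only if its coefficients decay quickly, and then the later terms are too small to repair a spike in an earlier one.

Taking $s=T$ also shows that methods whose output lies in the span of their gradients need $\Omega(\sigma^2\epsilon^{-2}\log^2N)$ queries on high-dimensional convex problems. Foster et al. (2019) proved a bound with a single logarithm for general methods.

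Theorem 3 concerns replay methods. For arbitrary encodings of the model, one logarithmic factor is still necessary.

**Theorem 4.** *Let $N\ge150$ and $d\ge1$. There is a finite family of convex functions satisfying Assumptions 1 and 2 and $\|\nabla F\|_\infty\le3\epsilon/\sqrt d$ with the following property. Let a decoder map $r$-bit strings to $\mathbb R^d$, possibly using randomness independent of $F$. If, for each $F$ in the family, its range contains an $\epsilon$-stationary point with probability at least $1/2$, then*
$$r\ge\frac d2\log_2\frac N{10}-1 .$$

**Remark 6.** The gradients in this family can be conveyed to any fixed fraction of $\epsilon$ with $b=O(d)$ bits. Thus a model can require $\Omega(b\log N)$ bits, and Corollary 1 is within a factor $O(\log N)$ of the best possible for any encoding.

## 6 sparsignSGD with Sparse Models

For $B\|g\|_\infty\le1$, the compressor $\mathrm{sparsign}(g,B)$ of Jin et al. (2023) outputs $\mathrm{sign}(g_i)$ in coordinate $i$ with probability $B|g_i|$, and zero otherwise. Votes on the same coordinate can be merged into one counter. This takes us outside the class of replay methods and permits an exact result.

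**Assumption 4 (Bounded Magnitude).** At every model $w$, the update satisfies
$$\mathbb E\tilde g=\nabla F(w),\qquad \mathbb E\|\tilde g-\nabla F(w)\|^2\le\sigma^2,\qquad \mathbb E\|\tilde g\|_1\le G .$$

> **Algorithm 2: Distributed Learning with $s$ Counters**
>
> **Input:** learning rate $\eta$, integer $s$, and $z^{(0)}=0$.
>
> For $t=0,1,\dots,T-1$:
> 1. The server broadcasts $z^{(t)}$.
> 2. The selected workers form $w^{(t)}=w^{(0)}+\eta z^{(t)}$ and send their compressed gradients.
> 3. The server sets $y=z^{(t)}-\tilde g^{(t)}$. It lets $\theta_t$ be the $(s+1)$-th largest of the $|y_i|$, or zero if $s\ge d$.
> 4. The server sets $z_i^{(t+1)}=\mathrm{sign}(y_i)\max\{|y_i|-\theta_t,0\}$ for every $i$.

**Theorem 5.**

*(a) Under Assumptions 1, 2 and 4, with $\eta\le1/L$, every $z^{(t)}$ has at most $s$ nonzero entries, and*
$$\Big(1-\frac{L\eta}2\Big)\frac1T\sum_{t<T}\mathbb E\|\nabla F(w^{(t)})\|^2\le\frac\Delta{\eta T}+\frac{L\eta\sigma^2}2+\frac{G^2}{s+1}.\tag{4}$$

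*(b) If $d>s$ and $L\Delta\ge G^2/\sqrt{s+1}$, there is a convex $F$ satisfying Assumptions 1 and 2 and $\|\nabla F\|_1\le G$ such that $\|\nabla F(w)\|^2\ge G^2/(s+1)$ whenever $w-w^{(0)}$ has at most $s$ nonzero entries.*

*(c) Both statements hold for matrix-valued models with more than $s$ rows and columns. In that case, sparsity is replaced by rank, $\|\cdot\|_1$ by the nuclear norm, and $\|\cdot\|$ by the Frobenius norm, and Algorithm 2 shrinks singular values.*

**Remark 7.** With $\eta=1/(L\sqrt T)$, the error guaranteed by (4) tends to $G^2/(s+1)$. By part (b), no method with $s$-sparse outputs can improve on this value.

**Corollary 3.** *Let Assumptions 1 and 2 hold with $N\ge2$. Let each worker have an unbiased local gradient $g_m$ with $\|g_m\|_1\le G$, and put $K=G^2/\epsilon^2\ge1$. In each round, sample $n=\lceil4K\rceil$ workers independently and uniformly, and let $\tilde g$ be $G/n$ times the sum of their independent messages $\mathrm{sparsign}(g_m,1/G)$.*

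*With $s=\lceil8K\rceil$, $\eta=1/L$ and $T=\lceil4N\rceil$, Algorithm 2 achieves $\frac1T\sum_{t<T}\mathbb E\|\nabla F(w^{(t)})\|^2\le\epsilon^2$. In expectation, each round uses $O(K\log(2d))$ uplink bits in total and a broadcast of $O(K\log(dN))$ bits.*

**Remark 8.** Corollary 3 places no condition on the differences between the workers beyond the magnitude bound. For $K\le d$, Theorem 4 in dimension $\lfloor K/9\rfloor$ shows that describing the output can require $\Omega(K\log N)$ bits. The broadcast length therefore has the optimal order when $d$ is polynomial in $N$.

## 7 Conclusion

Workers do not need to store the model in order to benefit from downlink compression. Gradual thinning represents every model by $O(\sigma^2\epsilon^{-2}\log^2N)$ past updates at the convergence rate of SGD, and this number is optimal for $\sigma\ge\epsilon$. For gradients of bounded $\ell_1$ or nuclear norm, sparse or low-rank models attain the exact error $G^2/(s+1)$.

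These results are theoretical and concern stationarity; we have not run experiments. Two questions remain open. One is the optimal replay budget for exact gradients. The other is whether arbitrary encodings can always reduce the factor $\log^2N$ in Corollary 1 to $\log N$.

## A Proofs

### A.1 Proof of Theorem 1

**The schedule is consistent.** For $0\le j\le J$, put $\tau'_{j,k}=(k+1)2^j+p(2^j-1)$. Match $(j,k)$ occupies rounds $\tau_{j,k},\dots,\tau'_{j,k}-1$, and
$$\tau'_{j-1,2k}<\tau'_{j-1,2k+1}=\tau_{j,k}.$$

We claim that at the start of round $\tau'_{j,k}$ the champion of $I_{j,k}$ has weight $2^j$, and the other members of the block have weight zero. For $j=0$ this holds because $\tau'_{0,k}=k+1$. For $j\ge1$, by induction, both contestants have finished their previous matches by round $\tau_{j,k}$, and each has weight $2^{j-1}$. The match transfers exactly $2^{j-1}$, which proves the claim.

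**The number of stored updates.** Every completed match deletes one update. The number of level-$j$ matches completed before round $t$ is
$$\#\{k\ge0:\ (k+1)2^j\le t-p(2^j-1)\}\ge t2^{-j}-p-1 .$$
Hence the number of updates used by $w^{(t)}$ is at most
$$t-\sum_{j=1}^J\big(t2^{-j}-p-1\big)=t2^{-J}+J(p+1).$$

**The thinning error.** For a match $\mu=(j,k)$, let $a_\mu$ and $b_\mu$ be its two contestant vectors. Let $\zeta_\mu=1$ if $a_\mu$ wins and $\zeta_\mu=-1$ otherwise. Then
$$e^{(t)}=\frac1p\sum_{\mu\text{ active in round }t}\zeta_\mu(a_\mu-b_\mu).$$

The set of active matches is deterministic. Order the matches by starting round, breaking ties in a fixed way. If $\mu'$ precedes $\mu$, then $a_\mu,b_\mu,a_{\mu'},b_{\mu'}$ and $\zeta_{\mu'}$ are all determined before $\zeta_\mu$ is tossed. The cross terms therefore have mean zero, and
$$\mathbb E\|e^{(t)}\|^2=\frac1{p^2}\sum_{\mu\text{ active in round }t}\mathbb E\|a_\mu-b_\mu\|^2 .\tag{5}$$

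Let $c_{j,k}$ be the champion vector of $I_{j,k}$. Each coin is independent of its two contestants, so
$$\mathbb E\|c_{j,k}\|^2=\tfrac12\mathbb E\|c_{j-1,2k}\|^2+\tfrac12\mathbb E\|c_{j-1,2k+1}\|^2.$$
By induction, $\mathbb E\|c_{j,k}\|^2=2^{-j}\sum_{i\in I_{j,k}}\mathbb E\|\tilde g^{(i)}\|^2$.

Match $(j,k)$ is active for $p2^{j-1}$ rounds. Its total contribution to (5) is therefore at most
$$\frac{p2^{j-1}}{p^2}\cdot2\big(\mathbb E\|a_\mu\|^2+\mathbb E\|b_\mu\|^2\big)=\frac2p\sum_{i\in I_{j,k}}\mathbb E\|\tilde g^{(i)}\|^2 .$$
At each level, the blocks of the matches that start before round $T$ are disjoint subsets of $\{0,\dots,T-1\}$. Summing over the $J$ levels proves (2). ∎

### A.2 Proof of Theorem 2

Write $\nabla_t=\nabla F(w^{(t)})$. Smoothness and (1) give
$$F(w^{(t+1)})\le F(w^{(t)})-\eta\langle\nabla_t,\tilde g^{(t)}\rangle-\eta\langle\nabla_t,e^{(t)}\rangle+L\eta^2\big(\|\tilde g^{(t)}\|^2+\|e^{(t)}\|^2\big).$$

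The error $e^{(t)}$ need not have conditional mean zero, so we use the pointwise bound
$$-\langle\nabla_t,e^{(t)}\rangle\le\tfrac14\|\nabla_t\|^2+\|e^{(t)}\|^2\le\tfrac14D_t+\|e^{(t)}\|^2 .$$

Let $\bar D$, $\bar Q$ and $\bar E$ be the averages over $t<T$ of $\mathbb ED_t$, $\mathbb E\|\tilde g^{(t)}\|^2$ and $\mathbb E\|e^{(t)}\|^2$. Take expectations, sum over $t$, and divide by $\eta T$. Since $L\eta\le1$,
$$\bar D-\beta^2\le\frac\Delta{\eta T}+\frac14\bar D+L\eta\bar Q+2\bar E .$$

Theorem 1 gives $\bar E\le2J\bar Q/p$, and Assumption 3 gives $\bar Q\le A\bar D+\sigma^2$. With $\gamma=L\eta+4J/p\le1/(4A)$, we obtain
$$\frac34\bar D\le\frac\Delta{\eta T}+\beta^2+\gamma(A\bar D+\sigma^2)\le\frac\Delta{\eta T}+\beta^2+\frac14\bar D+\gamma\sigma^2 .$$
Since $D_t\ge\|\nabla_t\|^2$, this proves (3).

For the stated parameters, $\gamma\le1/(4\nu)\le1/(4A)$. Moreover,
$$\frac{2\Delta}{\eta T}\le\frac{16L\Delta\nu}{32N\nu}=\frac{\epsilon^2}2,\qquad 2\gamma\sigma^2\le\frac{\sigma^2}{2\nu}\le\frac{\epsilon^2}2 .$$
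Finally, $2^J\ge N$, so the number of stored updates is at most
$$32\nu+1+J(32J\nu+2)\le67\nu J^2 .\qquad∎$$

### A.3 Proof of Theorem 3

**The instance.** Put
$$R=\frac N9,\qquad \ell=\ln\frac R2\ge2,\qquad \kappa=\frac{3\epsilon}{\sqrt d}.$$
Let $\phi$ be the Huber function, defined by $\phi(0)=0$ and $\phi'(x)=\max\{-1,\min\{x,1\}\}$. Define
$$F(w)=\frac{\kappa^2}L\sum_{k=1}^d\phi\big(x_k(w)\big),\qquad x(w)=R\mathbf 1+\frac L\kappa\big(w-w^{(0)}\big).\tag{6}$$

This function is convex, nonnegative and $L$-smooth, and $F(w^{(0)})\le\kappa^2dR/L=\Delta$. Its partial derivatives are $\kappa\phi'(x_k(w))$. Hence
$$\|\nabla F(w)\|\le\epsilon\quad\Longrightarrow\quad|x_k(w)|<1\text{ for at least }8d/9\text{ indices }k.\tag{7}$$

Let $a=2/\ell$ and $c=2s/\ell\le s$. Let $\xi$ be a symmetric random variable with $|\xi|=\min\{a/U,c\}$, where $U$ is uniform on $(0,1)$. Then
$$P(|\xi|>v)=\min\{1,a/v\}\quad\text{for }0<v<c,\tag{8}$$
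and
$$\mathbb E\xi^2=\int_0^c2v\,P(|\xi|>v)\,dv\le2ac=\frac{8s}{\ell^2}.$$

The oracle answers query $t$ with $\kappa y^{(t)}$, where $y^{(t)}=u^{(t)}+\xi^{(t)}$. Here $\kappa u^{(t)}$ is the true gradient, and $\xi^{(t)}$ consists of $d$ fresh independent copies of $\xi$. The oracle is unbiased, with variance at most $72\epsilon^2s/\ell^2\le\sigma^2$. Note that $u^{(t)}\in[-1,1]^d$ is determined before $\xi^{(t)}$ is drawn.

We first treat one fixed combination of responses.

**Lemma 1.** *Fix times $t_1<\dots<t_s$ and reals $\lambda_0,\dots,\lambda_s$ with $\max\{|\lambda_0|,\sum_{i=1}^s|\lambda_i|\}\ge R$. With probability at least $1-e^{-d/40}$, fewer than $8d/9$ coordinates of $\lambda_0\mathbf 1+\sum_{i=1}^s\lambda_iy^{(t_i)}$ lie in $[-2,2]$.*

*Proof.* Let $\xi_1,\dots,\xi_s$ be independent copies of $\xi$. For $0\le i\le s$, define
$$S_i=2+\sum_{l>i}|\lambda_l|,\qquad Z_i=\sum_{l>i}\lambda_l\xi_l,\qquad Q_i(x)=P(|x+Z_i|\le S_i).$$
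For $1\le i\le s$ put $\pi_i=\frac12P(|\lambda_i\xi|>S_i)$. For $0\le i\le s$ put
$$\rho_i=\frac12+\frac12\prod_{l>i}(1-\pi_l),\qquad V_i(x)=\min\{Q_i(x),\rho_i\}.$$
Then $V_s$ is the indicator of $[-2,2]$. Since $Z_i$ is symmetric, $V_i(x)\le1/2$ whenever $|x|>S_i$.

*Step 1: a one-step inequality.* We show that for all $x\in\mathbb R$, $|u|\le1$ and $1\le i\le s$,
$$\mathbb EV_i\big(x+\lambda_i(u+\xi)\big)\le V_{i-1}(x).\tag{9}$$

First, since $S_{i-1}=S_i+|\lambda_i|$,
$$\mathbb EQ_i\big(x+\lambda_i(u+\xi)\big)=P(|x+\lambda_iu+Z_{i-1}|\le S_i)\le Q_{i-1}(x).$$

Second, the point $x+\lambda_iu+\lambda_i\xi$ lies outside $[-S_i,S_i]$ with probability at least $\pi_i$. Indeed, if $x+\lambda_iu\ge0$ it suffices that $\lambda_i\xi>S_i$, and the other case is symmetric. We have $V_i\le1/2$ outside this interval and $V_i\le\rho_i$ everywhere. As $\rho_i\ge1/2$, the left side of (9) is at most
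$$\tfrac12+(1-\pi_i)\big(\rho_i-\tfrac12\big)=\rho_{i-1}.$$
The two bounds together give (9).

*Step 2: the initial value.* We show that
$$V_0(\lambda_0)\le\tfrac12+\tfrac12e^{-1/2}.\tag{10}$$
This is immediate if $|\lambda_0|>S_0$. Otherwise the hypothesis gives $S_0\ge R$. With $q_i=|\lambda_i|/S_i$, we then have
$$\sum_{i=1}^sq_i\ge\sum_{i=1}^s\ln\frac{S_{i-1}}{S_i}=\ln\frac{S_0}2\ge\ell .$$

The indices with $q_i\le1/c$ contribute at most $s/c=\ell/2$ to this sum. So the set $H$ of remaining indices satisfies $\sum_{i\in H}aq_i\ge1$. By (8), $2\pi_i=\min\{1,aq_i\}$ for $i\in H$. Therefore $\sum_i\pi_i\ge1/2$, and $\rho_0\le\frac12+\frac12e^{-1/2}$. This proves (10).

*Step 3: all coordinates together.* Let $X_i=\lambda_0\mathbf 1+\sum_{l=1}^i\lambda_ly^{(t_l)}$ and
$$W_i=\prod_{k=1}^d\big(1+V_i(X_{i,k})\big).$$
Condition on everything that occurs before $\xi^{(t_i)}$ is drawn. This fixes $X_{i-1}$ and $u^{(t_i)}$, and the coordinates of $\xi^{(t_i)}$ remain independent. Applying (9) in each coordinate gives $\mathbb EW_i\le\mathbb EW_{i-1}$.

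Let $Y$ be the number of coordinates of $X_s$ in $[-2,2]$, so that $W_s=2^Y$. By (10) and Markov's inequality,
$$P(Y\ge8d/9)\le\left(\frac{3+e^{-1/2}}{2\cdot2^{8/9}}\right)^d\le e^{-d/40}.$$
The last step uses $\ln\frac{3+e^{-1/2}}2<0.590$ and $\frac89\ln2>0.616$. ∎

**Combinations chosen in hindsight.** Suppose that some combination of at most $s$ responses gives an $\epsilon$-stationary point. Pad it with zero coefficients so that it has exactly $s$ terms. By (7), there are times $t_1<\dots<t_s$ and coefficients with $\lambda_0=R$ such that at least $8d/9$ coordinates of $\lambda_0\mathbf 1+\sum_i\lambda_iy^{(t_i)}$ lie in $[-1,1]$.

Multiply all the coefficients, including $\lambda_0$, by $R/\max\{R,\sum_{i\ge1}|\lambda_i|\}\le1$. Those coordinates remain in $[-1,1]$, and now $\max\{|\lambda_0|,\sum_{i\ge1}|\lambda_i|\}=R$.

Next, round each coefficient away from zero to a multiple of $(s+1)^{-2}$. Since $\|y^{(t)}\|_\infty\le1+c\le s+1$, each coordinate changes by at most $(1+s(s+1))/(s+1)^2\le1$. The rounded coefficients satisfy the hypothesis of Lemma 1, and at least $8d/9$ coordinates lie in $[-2,2]$.

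Each rounded coefficient has magnitude at most $R+1$, so it takes one of at most $(2R+3)(s+1)^2\le N(s+1)^2$ values. There are at most $T^s$ choices of times. By Lemma 1 and a union bound, the probability that a stationary combination exists is at most
$$\big(TN(s+1)^2\big)^{s+1}e^{-d/40}\le e^{-d/80}.\qquad∎$$

### A.4 Proof of Theorem 4

Let $\mathcal U$ be the set of even integers in $[-R,R]$, where $R=N/9$. Its size $q$ satisfies $q\ge R-1\ge N/10\ge15$. For $u\in\mathcal U^d$, define $F_u$ by (6) with $u$ in place of $R\mathbf 1$. Each $F_u$ has the stated properties and satisfies (7).

Fix a point $w$. For each coordinate $k$, at most one even integer $u_k$ gives $|x_k(w)|<1$. By (7), any $u$ for which $w$ is $\epsilon$-stationary is therefore determined by a set of at most $d/9$ exceptional coordinates and its values on that set. There are at most $2^dq^{d/9}$ such $u$.

For each value of its randomness, the decoder has at most $2^r$ outputs. Averaging over a uniformly random $u$ gives $2^r2^dq^{d/9}\ge q^d/2$. Since $q\ge15$,
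$$r\ge d\Big(\frac89\log_2q-1\Big)-1\ge\frac d2\log_2q-1\ge\frac d2\log_2\frac N{10}-1 .\qquad∎$$

### A.5 Proof of Theorem 5

**(a)** Let $y=z^{(t)}-\tilde g^{(t)}$. At most $s$ entries of $y$ exceed $\theta_t$ in magnitude, so $z^{(t+1)}$ is $s$-sparse. The $s+1$ largest entries each shrink by exactly $\theta_t$, and no entry shrinks by more. Thus
$$\|z^{(t+1)}-y\|_\infty\le\theta_t,\qquad\|z^{(t+1)}\|_1\le\|z^{(t)}\|_1+\|\tilde g^{(t)}\|_1-(s+1)\theta_t .\tag{11}$$
Summing the second inequality and using $z^{(0)}=0$ yields
$$\sum_{t<T}\mathbb E\theta_t\le\frac{TG}{s+1}.\tag{12}$$

By Assumption 4 and Jensen's inequality, $\|\nabla F(w)\|_1\le G$ for all $w$. So $F$ is $G$-Lipschitz in the $\ell_\infty$ norm, and the first inequality in (11) gives
$$F(w^{(t+1)})\le F\big(w^{(t)}-\eta\tilde g^{(t)}\big)+\eta G\theta_t .$$
Smoothness and unbiasedness then give
$$\mathbb EF(w^{(t+1)})\le\mathbb EF(w^{(t)})-\eta\Big(1-\frac{L\eta}2\Big)\mathbb E\|\nabla F(w^{(t)})\|^2+\frac{L\eta^2\sigma^2}2+\eta G\,\mathbb E\theta_t .$$
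Summing over $t$, applying (12), and dividing by $\eta T$ proves (4).

**(b)** Put $r=G/(L\sqrt{s+1})$. Let $P(w)$ consist of the first $s+1$ coordinates of $w-w^{(0)}$, and define
$$F(w)=\max_{y\in\mathbb R^{s+1},\ \|y\|_1\le G}\Big\{\langle y,P(w)-r\mathbf 1\rangle-\frac{\|y\|^2}{2L}\Big\}.$$

On these coordinates, $\nabla F(w)$ is the Euclidean projection of $v=L(P(w)-r\mathbf 1)$ onto the $\ell_1$ ball of radius $G$. On the other coordinates it is zero. Hence $F$ is convex and $L$-smooth, and $\|\nabla F\|_1\le G$. Also $F\ge0$ and $F(w^{(0)})\le Gr\le\Delta$.

If $w-w^{(0)}$ is $s$-sparse, then $P(w)$ has a zero entry, so $\|v\|\ge Lr=G/\sqrt{s+1}$. If $v$ lies in the ball, the gradient equals $v$ and the claim follows. Otherwise the gradient has $\ell_1$ norm exactly $G$ and at most $s+1$ nonzero entries, and the claim follows from the Cauchy–Schwarz inequality.

**(c)** Shrinking the singular values by the $(s+1)$-th largest one leaves rank at most $s$. It also gives (11), with the operator and nuclear norms in place of $\ell_\infty$ and $\ell_1$. These two norms are dual, so the proof of (a) applies unchanged.

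For (b), let $P(w)$ be the leading $(s+1)\times(s+1)$ block of $w-w^{(0)}$. Replace $\mathbf 1$ by the identity matrix and the $\ell_1$ ball by the nuclear-norm ball. If $w-w^{(0)}$ has rank at most $s$, then $P(w)$ has a nonzero null vector, so again $\|v\|\ge Lr$. The rest of the argument is the same, with Cauchy–Schwarz applied to the singular values. ∎

### A.6 Proof of Corollary 3

Since $\|g_m\|_\infty\le\|g_m\|_1\le G$, the compressor is well defined. For a uniformly sampled worker, the vector $X=G\cdot\mathrm{sparsign}(g_m,1/G)$ satisfies
$$\mathbb EX=\nabla F(w),\qquad\mathbb E\|X\|_1\le G,\qquad\mathbb E\|X\|^2=G\,\mathbb E\|g_m\|_1\le G^2 .$$
Thus Assumption 4 holds with $\sigma^2=G^2/n$. By (4), the average squared gradient norm is at most
$$\frac{2L\Delta}T+\frac{G^2}n+\frac{2G^2}{s+1}\le\frac{\epsilon^2}2+\frac{\epsilon^2}4+\frac{\epsilon^2}4=\epsilon^2 .$$

Each worker sends at most one nonzero entry in expectation. Listing the positions and signs costs $O(n\log(2d))$ expected bits for the $n$ workers together.

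Shrinking preserves the lattice $(G/n)\mathbb Z^d$. So $v=(n/G)z^{(t)}$ is an integer vector with at most $s$ nonzero entries, and $\mathbb E\|v\|_1\le nT$ by (11). A nonzero entry can be encoded, with its position, in $O(\log(2d)+\log(1+|v_i|))$ bits. By concavity and $n\le s$,
$$\mathbb E\sum_i\log(1+|v_i|)\le s\log\Big(1+\frac{nT}s\Big)\le s\log(1+T).$$
The expected length of the broadcast is therefore $O(K\log(dN))$. ∎
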